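\documentclass[10pt,a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\wds}{WDS}
\DeclareMathOperator{\diam}{diam}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\title{A Short Proof of the Completeness of the WDS Method\\ for Integral Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
Hou and Shao bounded the number of weighted difference substitutions (WDS) needed to decide
whether an integral form is positive definite, or fails to be positive semidefinite, in the standard simplex.
Their proof depends on the Jeronimo--Perrucci estimate for the minimum of an integral polynomial.
We give a short self-contained proof of their theorem, with a smaller bound on the number of steps.
The main idea is to minimize a form of degree $d$ on the nonnegative part of the surface $\sum x_i^{d+1}=1$.
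After rescaling, the coordinates of a minimal point are eigenvalues of integer matrices,
so the nonzero ones cannot be too small.\\[2mm]
\textbf{Key words:}
integral form; weighted difference substitution; positivity; minimum in the simplex\\[2mm]
\textbf{AMS subject classification:} 26C99, 26D99

\section{Introduction}
Many polynomial inequalities amount to the positivity of a homogeneous polynomial (a form) in nonnegative variables.
The method of \textbf{weighted difference substitution} (WDS), which grew out of work of Yang \cite{yang},
tests this by making repeated linear substitutions and inspecting the signs of the coefficients.
Yao \cite{yao} proved that it terminates when the form is \textbf{positive definite} (PD),
or is not \textbf{positive semidefinite} (PSD), in the simplex.
For integral forms, Hou and Shao \cite{hs} bounded the number of steps
in terms of the number of variables, the degree and the size of the coefficients.
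This turns the method into a decision procedure.

The proof in \cite{hs} has two laborious parts.
The first is a multinomial estimate for the coefficients after substitution,
followed by a separate mean value estimate in the negative case.
Yao, Xu and Zhang \cite{yxz} later treated both signs by Taylor's formula,
and related subdivision methods are analysed with multilinear forms in \cite{bd,chq}.
The second and deeper part is a lower bound for the absolute value of a nonzero minimum.
It is taken from \cite{jp} in \cite{hs}, and from \cite{jpt} in \cite{yxz}.
Both \cite{jp} and \cite{jpt} deform the critical point equations, decompose the resulting variety,
pass to a limit, and estimate the coefficients of an eliminating polynomial.

In this paper we replace the second part by one use of Lagrange multipliers and one integer matrix (Section~\ref{sec:min}).
No deformation, limit, coefficient recursion or induction over faces is needed,
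and positive and negative minima are treated together.
The remaining steps use standard ideas, and we prove them in full.
Nothing is assumed beyond elementary calculus and linear algebra.

\section{Main Result}
Our notation is based on \cite{hs,yao}.
Throughout, there are $n\geq 2$ variables and the degree is $d\geq 1$.
(Otherwise a form has just one term, and there is nothing to decide.)
For $\alpha\in\mathbb{N}^n$ write $|\alpha|=\alpha_1+\cdots+\alpha_n$ and
$\mathbf{x}^\alpha=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$.
Let $\mathbb{R}_+^n$ be the set of vectors with nonnegative coordinates, and put
$$
\Delta_n=\Bigl\{\mathbf{x}\in\mathbb{R}_+^n:\ \sum_{i=1}^n x_i=1\Bigr\},
\qquad
T_n=\begin{pmatrix}
1&\frac12&\cdots&\frac1n\\[2pt]
0&\frac12&\cdots&\frac1n\\
\vdots&\ddots&\ddots&\vdots\\
0&\cdots&0&\frac1n
\end{pmatrix}.
$$
The WDS matrices are the $n!$ matrices obtained by permuting the rows of $T_n$, and they form the set $\Gamma_n$.
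Let $\Gamma_n^m$ consist of all products of $m$ WDS matrices, with $\Gamma_n^0=\{I\}$.
The $m$-th WDS set of a form $f$ is
$$
\wds^{(m)}(f)=\{f(A\mathbf{y}):\ A\in\Gamma_n^m\}.
$$

\begin{definition}
A form $f$ of degree $d$ is PD in $\Delta_n$ if $\min_{\Delta_n}f>0$, and PSD in $\Delta_n$ if $\min_{\Delta_n}f\geq0$.
It has complete monomials if every monomial of degree $d$ occurs in it with a nonzero coefficient.
\end{definition}

With $[\,\cdot\,]$ denoting the integer part, the step bounds of \cite{hs} are
\begin{align*}
C_p(M,n,d)&=\left[\frac{\ln\left(2^{d^n}M^{d^n+1}n^{d^{n+1}+d}d^{(n+1)d+nd^n}(d+1)^{(n-1)(n+2)}\right)}{\ln n-\ln(n-1)}\right]+2,\\
C_{nps}(M,n,d)&=\left[\frac{\ln\left(2^{d^n+1}M^{d^n+1}n^{d^{n+1}+d}d^{(n+1)d+nd^n}(d+1)^{(n-1)(n+2)}\right)}{\ln n-\ln(n-1)}\right]+2.
\end{align*}
Our proof gives the bound
\begin{equation}\label{eqn:C0}
C_0(M,n,d)=\left[\frac{\ln\left(2M^{d^n}n^{d^{n+1}}d^{d^n+1}\right)}{\ln n-\ln(n-1)}\right]+1.
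\end{equation}
Comparing the exponents one by one shows that $C_0<C_p\leq C_{nps}$ for $M\geq1$.

\begin{theorem}\label{thm:main}
Let $f\in\mathbb{Z}[x_1,\ldots,x_n]$ be a form of degree $d$ whose coefficients are at most $M$ in absolute value
(so that $M\geq1$).
\begin{enumerate}
\item
$f$ is PD in $\Delta_n$ if and only if, for some $m\leq C_p(M,n,d)$,
all forms in $\wds^{(m)}(f)$ have complete monomials and only positive coefficients.
\item
$f$ is not PSD in $\Delta_n$ if and only if, for some $m\leq C_{nps}(M,n,d)$,
some form in $\wds^{(m)}(f)$ has complete monomials and only negative coefficients.
\end{enumerate}
Moreover, both equivalences hold with $m$ equal to any prescribed integer $m\geq C_0(M,n,d)$.
\end{theorem}

Statements 1 and 2 are Theorem 2.1 of \cite{hs}.
By the last sentence, a single set $\wds^{(m)}(f)$ with $m\geq C_0$, for instance $m=C_{nps}$,
decides the sign of $\min_{\Delta_n}f$.
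In particular, $f$ is PSD in $\Delta_n$ exactly when every form in this set has a nonnegative coefficient,
where a missing monomial of degree $d$ has coefficient $0$.

\section{Estimate for nonzero minima of integral forms in the simplex}\label{sec:min}
Explicit lower bounds for a positive minimum in the simplex were given in \cite{blr} and \cite{jp}.
The latter is the work closest to this section.
It also uses the sum $\sum x_i^{d+1}$, the monomials with all exponents below $d$,
and the characteristic polynomial of a multiplication matrix (a classical tool, see \cite[Chapter 2]{clo}).
There the sum is a perturbation, multiplied by a parameter that must tend to $0$.
Here it is a constraint, and homogeneity lets us scale the multiplier away.
Minimizing a form subject to $\sum x_i^{d}=1$ is familiar from the theory of tensor eigenvalues \cite{qi,sq};
the exponent $d+1$ is what makes our rescaling possible.

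\begin{lemma}\label{lemma:system}
Let $R\geq1$, and let $g_1,\ldots,g_n\in\mathbb{Z}[x_1,\ldots,x_n]$ be zero or of degree less than $d$.
Assume that the absolute values of the coefficients of each $g_i$ sum to at most $R$.
If $\mathbf{z}\in\mathbb{R}^n$ satisfies
$$
z_i^d=g_i(\mathbf{z}),\qquad i=1,\ldots,n,
$$
and $z_k\neq0$, then $|z_k|\geq R^{1-d^n}$.
\end{lemma}

\begin{proof}
Define the weight of a polynomial $\sum c_\beta\mathbf{x}^\beta$ to be $\sum|c_\beta|R^{|\beta|}$.
The weight of $g_i$ is at most $R^d$, which is the weight of $x_i^d$.
So replacing a factor $x_i^d$ by $g_i$ in one term of an integral polynomial does not increase the weight.
It also keeps the coefficients integral and preserves the value at $\mathbf{z}$.
Each replacement turns a term into terms of lower degree.
Hence finitely many replacements leave only exponents in $E=\{0,\ldots,d-1\}^n$.

Applying this to $x_k\mathbf{x}^\alpha$ for each $\alpha\in E$, we get integers $b_{\alpha\beta}$ with
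$$
z_k\mathbf{z}^\alpha=\sum_{\beta\in E}b_{\alpha\beta}\,\mathbf{z}^\beta,
\qquad
\sum_{\beta\in E}|b_{\alpha\beta}|R^{|\beta|}\leq R^{|\alpha|+1}.
$$
The vector $(\mathbf{z}^\alpha)_{\alpha\in E}$ is nonzero, since $\mathbf{z}^{0}=1$.
So the equalities say that $z_k$ is an eigenvalue of the $d^n\times d^n$ integer matrix $B=(b_{\alpha\beta})$.
The inequalities say that the similar matrix $(b_{\alpha\beta}R^{|\beta|-|\alpha|})$ has absolute row sums at most $R$.
So every complex eigenvalue of $B$ has modulus at most $R$.

The product of the nonzero eigenvalues of $B$, counted with multiplicity,
is up to sign the lowest nonzero coefficient of its characteristic polynomial.
It is therefore a nonzero integer, and $1\leq|z_k|R^{d^n-1}$.
\end{proof}

\begin{lemma}\label{lemma:min}
Let $f$ be as in Theorem \ref{thm:main}, and put $\mu=\min_{\Delta_n}f$ and $R=dn^dM$.
If $\mu\neq0$, then
$$
|\mu|\geq MR^{-d^n}.
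$$
\end{lemma}

\begin{proof}
Let $S=\{\mathbf{x}\in\mathbb{R}_+^n:\sum x_i^{d+1}=1\}$, and let $\mathbf{u}$ be a minimal point of $f$ in this compact set.
In $\Delta_n$ we have $1/n\leq(\sum x_i^{d+1})^{1/(d+1)}\leq1$.
So the radial projection of $\Delta_n$ onto $S$ multiplies each value of $f$ by a factor between $1$ and $n^d$.
Thus $f(\mathbf{u})$ lies between $\mu$ and $n^d\mu$, and
\begin{equation}\label{eqn:compare}
0<|f(\mathbf{u})|\leq n^d|\mu|.
\end{equation}

Keep the zero coordinates of $\mathbf{u}$ fixed and apply the Lagrange multiplier rule to the others,
in which the constraint has nonzero gradient.
Writing $\partial_i=\partial/\partial x_i$, we get a real number $t$ with
$$
\partial_if(\mathbf{u})=t\,u_i^d\qquad\text{whenever }u_i>0.
$$
Multiply by $u_i$ and sum. Euler's identity gives $t=d\,f(\mathbf{u})\neq0$.

Now put $\mathbf{z}=t\mathbf{u}$. Since $\partial_if$ is homogeneous of degree $d-1$,
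$$
\partial_if(\mathbf{z})=t^{d-1}\cdot t\,u_i^d=z_i^d\qquad\text{whenever }u_i>0.
$$
Hence $z_i^d=g_i(\mathbf{z})$ for all $i$, where $g_i=\partial_if$ if $u_i>0$, and $g_i=0$ if $u_i=0$.
Each $g_i$ has at most $n^d$ terms, with coefficients at most $dM$ in absolute value,
so Lemma \ref{lemma:system} applies.
Choose $k$ with $u_k>0$. Then $z_k\neq0$ and $u_k\leq1$, so by \eqref{eqn:compare}
\[
R^{1-d^n}\leq|z_k|\leq d\,|f(\mathbf{u})|\leq dn^d|\mu|=\frac{R}{M}\,|\mu|.\qedhere
\]
\end{proof}

\section{WDS matrices and subdivision of the simplex}
The sets $A\Delta_n$ with $A\in\Gamma_n^m$ are the simplexes of the $m$-th barycentric subdivision of $\Delta_n$ \cite{yao,hs}.
We need two classical properties of them, which can be read directly from $T_n$.
The proof of the second is Doeblin's contraction argument for stochastic matrices.
Put $q=(n-1)/n$, and measure diameters in the norm $\|\mathbf{x}\|=\sum|x_i|$.

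\begin{lemma}\label{lemma:cells}
For each $m\geq0$, the sets $A\Delta_n$ with $A\in\Gamma_n^m$ have union $\Delta_n$,
and each has diameter at most $2q^m$.
\end{lemma}

\begin{proof}
The columns of any $W\in\Gamma_n$ lie in $\Delta_n$, so $W\Delta_n\subseteq\Delta_n$.
A point $\mathbf{x}\in\Delta_n$ with $x_1\geq\cdots\geq x_n$ equals $T_n\mathbf{y}$,
where $y_k=k(x_k-x_{k+1})$ and $x_{n+1}=0$, and this $\mathbf{y}$ lies in $\Delta_n$.
Permuting the coordinates gives $\Delta_n=\bigcup_{W\in\Gamma_n}W\Delta_n$.
The first claim follows by iteration.

Each $W\in\Gamma_n$ has a row, say the $k$-th, whose entries are all at least $1/n$.
So $x_k\geq1/n$ throughout $W\Delta_n$.
This means $W\Delta_n\subseteq\frac1n\mathbf{e}_k+q\Delta_n$, where $\mathbf{e}_k$ is the $k$-th unit vector.
Applying any matrix $A$ gives $\diam(AW\Delta_n)\leq q\diam(A\Delta_n)$.
Since $\diam\Delta_n=2$, the second claim follows by induction.
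\end{proof}

\section{Proof of the main result}
We express the coefficients after substitution through a multilinear form.
This is the usual polarization device, see \cite{ramshaw,bd,chq}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(I) Sufficiency, for any $m$.
A form with complete monomials and only positive (negative) coefficients is positive (negative) throughout $\Delta_n$.
If $f(A\mathbf{y})$ is such a form, then $f$ has that sign throughout $A\Delta_n$.
By Lemma \ref{lemma:cells} these sets have union $\Delta_n$, which gives sufficiency in both statements.

(II) Necessity.
Let $\mu=\min_{\Delta_n}f\neq0$, and fix any $m\geq C_0(M,n,d)$.
With $R=dn^dM$, the numerator in \eqref{eqn:C0} is $\ln(2dR^{d^n})$.
So $q^{-m}>2dR^{d^n}$, and Lemma \ref{lemma:min} gives
\begin{equation}\label{eqn:small}
2dMq^m<MR^{-d^n}\leq|\mu|.
\end{equation}

Write $f=\sum_{i_1\leq\cdots\leq i_d}c_{i_1\cdots i_d}\,x_{i_1}\cdots x_{i_d}$, and define the multilinear form
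$$
F(\mathbf{v}_1,\ldots,\mathbf{v}_d)=\sum_{i_1\leq\cdots\leq i_d}c_{i_1\cdots i_d}\,(\mathbf{v}_1)_{i_1}\cdots(\mathbf{v}_d)_{i_d}.
$$
Then $F(\mathbf{x},\ldots,\mathbf{x})=f(\mathbf{x})$ and
$|F(\mathbf{v}_1,\ldots,\mathbf{v}_d)|\leq M\|\mathbf{v}_1\|\cdots\|\mathbf{v}_d\|$.
If $A\in\Gamma_n^m$ has columns $\mathbf{a}_1,\ldots,\mathbf{a}_n$, then
\begin{equation}\label{eqn:expand}
f(A\mathbf{y})=\sum_{j_1,\ldots,j_d=1}^nF(\mathbf{a}_{j_1},\ldots,\mathbf{a}_{j_d})\,y_{j_1}\cdots y_{j_d}.
\end{equation}
Let $\mathbf{p}\in A\Delta_n$. The columns $\mathbf{a}_j$ also lie in $A\Delta_n$,
so Lemma \ref{lemma:cells} gives $\|\mathbf{a}_j\|=\|\mathbf{p}\|=1$ and $\|\mathbf{a}_j-\mathbf{p}\|\leq2q^m$.
Changing the $d$ arguments of $F$ to $\mathbf{p}$ one at a time, and using \eqref{eqn:small}, we obtain
$$
|F(\mathbf{a}_{j_1},\ldots,\mathbf{a}_{j_d})-f(\mathbf{p})|\leq2dMq^m<|\mu|.
$$
Every monomial of degree $d$ appears in the sum \eqref{eqn:expand}.
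Hence, if $|f(\mathbf{p})|\geq|\mu|$, then $f(A\mathbf{y})$ has complete monomials,
and all its coefficients have the sign of $f(\mathbf{p})$.

If $\mu>0$, this applies to every $A\in\Gamma_n^m$, with any $\mathbf{p}\in A\Delta_n$.
If $\mu<0$, let $\mathbf{p}$ be a minimal point of $f$ in $\Delta_n$,
and use Lemma \ref{lemma:cells} to choose $A\in\Gamma_n^m$ with $\mathbf{p}\in A\Delta_n$.
This proves necessity for every $m\geq C_0$.
Since $C_0<C_p\leq C_{nps}$, the choice $m=C_0$ completes the proof of statements 1 and 2.
\end{proof}

\end{document}
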